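\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cd}{\mathrm{cd}}
\DeclareMathOperator{\diag}{diag}

\title{Modified equations need not predict the convergence rate of stochastic coordinate descent, however small the stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Di Giovacchino, Higham and Zygalakis derived a second-order modified equation for stochastic coordinate descent and proved its mean-square stability on a class of $\mu$-strongly convex objectives with $L$-Lipschitz gradient. We ask what the convergence rate of this equation says about that of the algorithm. For every dimension $d\ge2$ and all $a,b\in[\mu,L]$, we construct an objective in that class on which, for all sufficiently small stepsizes, the almost sure rates of the algorithm and of the equation are as close as we wish to $a$ and $b$, respectively. The objective is smooth except on a subspace of codimension two through the minimizer, and the conclusion holds from every starting point off this subspace. The result extends to higher-order corrections and to a family of nondegenerate jump diffusions with the same noise covariance. For $d\ge3$, the mean-square rates can be close to $2L$ and $2\mu$ on an open cone of starting points. Without convexity, the equation can converge almost surely while the algorithm diverges almost surely.
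\end{abstract}

\section{Introduction}

A modified equation replaces a stochastic optimization algorithm by a stochastic differential equation (SDE) whose coefficients depend on the stepsize $h$ \cite{LTE19}. Di Giovacchino, Higham and Zygalakis \cite{DHZ23} obtained such an equation, of weak order two, for stochastic coordinate descent. Under three assumptions on the objective they showed that it converges exponentially fast to the minimizer. They proposed to compare algorithms through their modified equations, and to seek equations of higher order.

Weak order is a finite time property, so this programme needs a link between the decay rate of the SDE and that of the algorithm. One might hope that the two agree to $\cO(h^2)$, or at least as $h\to0$. There is some support for this. Weak error bounds that are uniform in time hold for smooth strongly convex objectives \cite{BDE24,FGLLL20}, and weak schemes approximate the top Lyapunov exponent of a fixed nondegenerate linear SDE \cite{T91}. We show that under the assumptions of \cite{DHZ23} there is no such link.

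Our results are as follows. Each concerns one fixed objective and all sufficiently small $h$. The objective and its squared gradient norm have Lipschitz gradients, and they are $C^\infty$ off the subspace $S=\{x_1=x_2=0\}$, which is a single point when $d=2$. Starting points are taken off $S$.
\begin{itemize}
\item Theorem~\ref{thm:main}: for $d\ge2$, under the assumptions of \cite{DHZ23}, the almost sure rates of the algorithm and of the modified equation can be placed arbitrarily close to any point of $[\mu,L]^2$. No larger set is possible. The same holds for each model in a family that allows higher-order corrections and bounded jumps, provided that its noise is nondegenerate and has the covariance required by second-order matching.
\item Theorem~\ref{thm:ms}: for $d\ge3$, under the same assumptions, the algorithm can have mean-square rate nearly $2L$ on an open cone of starting points, while the modified equation has mean-square rate nearly $2\mu$.
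\item Theorem~\ref{thm:saddle}: for $d\ge2$, if only the Lipschitz assumption is kept, the modified equation can converge almost surely to a saddle point while the algorithm diverges almost surely.
\end{itemize}

Known limitations of SDE models include the impossibility of matching stochastic gradient descent exactly by an Ornstein--Uhlenbeck process on some quadratics \cite{LSZH24}, and incorrect stepsize thresholds for stability \cite{MO26}. The discrepancy here persists as $h\to0$, on strongly convex problems. Its source is well known for bistable systems: a jump process and its diffusion approximation have different large deviations, and may favour different states \cite{HGTT84,PTW10,VQ09}. See \cite{AIMM24} for the large deviations of nonconvex stochastic gradient descent. Our convex objectives have a single critical point, and the bistability is placed in the \emph{direction} from which it is approached. We use Khasminskii's device of writing a rate as a time average over directions \cite{K12}, and exponential test functions in the spirit of \cite{FW12}.

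Section~\ref{sec:pre} recalls the setting of \cite{DHZ23}. Section~\ref{sec:models} places the algorithm and its modified equations in one family and proves three lemmas about it. Section~\ref{sec:main} contains the examples, and Section~\ref{sec:disc} discusses their scope.

\section{Preliminaries}\label{sec:pre}

\subsection{Stochastic Coordinate Descent and its Modified Equation}

Throughout, $d\ge2$, $0<\mu<L$, $\norm{\cdot}$ is the Euclidean norm, $\one=(1,\dots,1)^T$ and $\eta=dh$. Stochastic coordinate descent is the iteration
\begin{equation}\label{eq:scd}
x_{n+1}=x_n-\eta\,\partial_{i_n}F(x_n)\,e_{i_n},
\end{equation}
with independent indices $i_n$, uniform on $\{1,\dots,d\}$. Put $D(x)=\diag(\nabla F(x))$ and $\Pi=I-\one\one^T/d$. The modified equation of \cite{DHZ23} is
\begin{equation}\label{eq:mod}
dX=-\nabla\Big(F+\frac h4\norm{\nabla F}^2\Big)(X)\,dt+\sqrt{h\,\Sigma(X)}\,dW,\qquad \Sigma=d\,D\,\Pi D .
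\end{equation}
It is studied there under the following conditions, each required for all $x,\bar x\in\R^d$.

\begin{ass}\label{as:1}
$\norm{\nabla F(x)-\nabla F(\bar x)}\le L\norm{x-\bar x}$.
\end{ass}
\begin{ass}\label{as:2}
$\langle x-\bar x,\nabla F(x)-\nabla F(\bar x)\rangle\ge\mu\norm{x-\bar x}^2$.
\end{ass}
\begin{ass}\label{as:3}
$\langle x-\bar x,(\nabla\nabla F\,\nabla F)(x)-(\nabla\nabla F\,\nabla F)(\bar x)\rangle\ge K\norm{x-\bar x}^2$, where $K>0$.
\end{ass}

As in the drift of \eqref{eq:mod}, we read $\nabla\nabla F\,\nabla F$ as $\frac12\nabla\norm{\nabla F}^2$. With the minimizer at the origin, the stability theorem of \cite{DHZ23} gives\footnote{This is the value of $\alpha$ obtained in the proof there. In the statement, the terms in $h$ are printed with the opposite sign.}
\begin{equation}\label{eq:dhz}
\E\norm{X(t)}^2\le e^{-\alpha t}\norm{X(0)}^2,\qquad \alpha=2\mu-h\big((d-1)L^2-K\big).
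\end{equation}

\subsection{Rates and Homogeneous Objectives}

We say that a process $X$ has \emph{rate $\lambda$ up to $\varepsilon$} if
\[
\limsup_{t\to\infty}\Big|\frac1t\log\norm{X(t)}+\lambda\Big|\le\varepsilon\qquad\text{almost surely}.
\]
For \eqref{eq:scd} we use the same definition with $t=nh$.

A \emph{profile} is a function $f:\R^2\to\R$ that is $C^\infty$ off the origin and satisfies $f(cy)=c^2f(y)$ for $c\ge0$. All our examples have the form
\begin{equation}\label{eq:split}
F(x)=f(y)+\frac L2\norm{y'}^2,\qquad x=(y,y')\in\R^2\times\R^{d-2},
\end{equation}
for a profile $f$, and we write $X=(Y,Y')$ and $S=\{y=0\}$. The fields $\nabla f$ and $\nabla\norm{\nabla f}^2$ are smooth off the origin and positively homogeneous of degree one, hence globally Lipschitz. By integration along segments, Assumptions~\ref{as:1}--\ref{as:3} hold with $K=\mu^2$ as soon as
\begin{equation}\label{eq:strict}
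\mu I\prec\nabla\nabla f\prec LI,\qquad \nabla\nabla\big(\tfrac12\norm{\nabla f}^2\big)\succ\mu^2I\qquad\text{on }\R^2\setminus\{0\}.
\end{equation}

\section{A Family of Continuous-Time Models}\label{sec:models}

Let $B$ be a $d\times d$ matrix and $\nu$ a finite measure on $\R^d$ with bounded support. Let $\tilde N$ be a compensated Poisson random measure with intensity $\eta^{-1}dt\,\nu(dz)$. We consider solutions of
\begin{equation}\label{eq:model}
dX=-(\nabla F+r_0)\,dt-\sqrt\eta\,(DB+r_1)\,dW-\eta\int(Dz+r_2)\,\tilde N(dt,dz),
\end{equation}
with coefficients evaluated at $X(t-)$, and we denote the generator by $\cL$. The measurable corrections $r_0(x)$, $r_1(x)$, $r_2(x,z)$ may depend on $h$ and $F$. For $F$ as in \eqref{eq:split} we require only that, for some $\omega(h)$ tending to zero with $h$,
\begin{equation}\label{eq:rem}
\norm{\text{first two rows of }r_j}\le\omega(h)\norm{y},\qquad
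\norm{\text{other rows of }r_j}\le\omega(h)\norm{y'}.
\end{equation}

The family contains both processes of interest.
\begin{itemize}
\item Take $B=\Pi$, $\nu=0$, $r_0=\frac h4\nabla\norm{\nabla F}^2$ and $r_1=r_2=0$. The coefficients are Lipschitz and the generator is that of \eqref{eq:mod}, so the two equations have the same law.
\item Take $B=0$, let $\nu$ put unit mass on each $e_i$, and use no corrections. Then $X(t)=x_{N(t)}$, where $x_n$ solves \eqref{eq:scd} and $N$ is a Poisson process of rate $1/h$. Since $hN(t)/t\to1$, this process has exactly the almost sure rates of the algorithm. We identify the two when discussing these rates.
\end{itemize}

The models to which our main theorem applies are the following.

\begin{ass}\label{as:noise}
The pair $(B,\nu)$ satisfies
\begin{equation}\label{eq:cov}
BB^T+\int zz^T\nu(dz)=\Pi .
\end{equation}
Moreover, if $v\in\R^d$ is not a multiple of $\one$, then $B^Tv\ne0$ or $\nu\{z:v\cdot z>0\}>0$.
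\end{ass}

\begin{remark}
Condition \eqref{eq:cov} says that the noise has covariance $h\Sigma$ to leading order, which is the second-order matching condition of \cite{DHZ23}. Assumption~\ref{as:noise} holds for \eqref{eq:mod}. It also holds when $B=0$ and $\nu$ puts unit mass on each $e_i-\one/d$, a choice that matches the third central moments of the gradient estimator as well. The algorithm run on a Poisson clock violates \eqref{eq:cov}, because the left side is then $I$.
\end{remark}

To the pair $(B,\nu)$ we attach the functions
\[
H(v)=\one\cdot v+\frac12v^TBB^Tv+\int\big(e^{v\cdot z}-1-v\cdot z\big)\nu(dz),\qquad G(v,\xi)=\frac{H(\xi v)}{\xi},
\]
with $G(v,0)=\one\cdot v$. We use them only for $v=(v_1,v_2,0,\dots,0)$, written $(v_1,v_2)$. For the algorithm, $H$ is
\[
H_{\cd}(v)=e^{v_1}+e^{v_2}-2 .
\]
The function $G$ is smooth. It is nondecreasing in $\xi$ because $H$ is convex with $H(0)=0$, and
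\begin{equation}\label{eq:scale}
G(cv,\xi/c)=c\,G(v,\xi),\qquad c>0.
\end{equation}

Call $v\in\R^2$ \emph{feasible} if $G(v,\xi)>0$ for some $\xi>0$. For the algorithm, every vector with a positive entry is feasible. Under Assumption~\ref{as:noise}, $G(v,\xi)\to\infty$ as $\xi\to\infty$ whenever $v_1\ne v_2$. Since $G(v,\xi)\ge v_1+v_2$ for $\xi\ge0$, every vector with a positive entry is feasible in this case too.

\subsection{The Rate as an Average over Directions}

\begin{lemma}\label{lem:radial}
Let $F$ have the form \eqref{eq:split} and let $X$ solve \eqref{eq:model} with $Y(0)\ne0$. For small $h$, almost surely $Y$ never vanishes and
\[
\limsup_{t\to\infty}\frac1t\bigg|\log\norm{Y(t)}+\int_0^t\frac{2f(Y(s))}{\norm{Y(s)}^2}\,ds\bigg|\le C(\omega(h)+h).
\]
Also, $Y'$ either vanishes identically or has rate $L$ up to $C(\omega(h)+h)$. Neither $C$ nor the restriction on $h$ depends on $X(0)$.
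\end{lemma}

\begin{proof}
The jumps of $Y$ have size at most $Ch\norm{Y}\le\frac12\norm Y$. Apply It\^o's formula to $\log\norm Y$ up to the exit time from an annulus. The drift is $-\langle\nabla f(Y),Y\rangle/\norm Y^2+\cO(\omega(h)+h)$, and $\langle\nabla f(y),y\rangle=2f(y)$ by homogeneity. The martingale part $M$ satisfies $d\langle M\rangle\le Ch\,dt$. These bounds do not depend on the annulus. Hence $\log\norm Y$ stays finite, and $M(t)/t\to0$ almost surely. The same argument applies to $Y'$ if $Y'(0)\ne0$. If $Y'(0)=0$, Gronwall's inequality gives $\E\norm{Y'(t)}^2=0$.
\end{proof}

\begin{remark}\label{rem:range}
Let $F$ be any objective satisfying Assumptions~\ref{as:1}--\ref{as:3}, with minimizer $0$. Then $\langle\nabla F(x),x\rangle/\norm x^2\in[\mu,L]$ and $\norm{\nabla\nabla F\,\nabla F}\le L^2\norm x$. Apply the proof above to the whole vector $X$, with $X(0)\ne0$. It shows that, for both \eqref{eq:scd} and \eqref{eq:mod}, all limit points of $-t^{-1}\log\norm{X(t)}$ lie in $[\mu-Ch,L+Ch]$ almost surely.
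\end{remark}

\subsection{Directions that are Rarely Visited}

Suppose now that $f(-y)=f(y)$. Fix $m_0\in\R$, and for $y_1\ne0$ put $m=y_2/y_1$ and $u=m-m_0$. Since $\nabla f(y)=y_1\nabla f(1,m)$, we have
\begin{equation}\label{eq:v}
-D\nabla u=v(u):=\big(m\,\partial_1f(1,m),\,-\partial_2f(1,m)\big).
\end{equation}
We set $|u|=\infty$ when $y_1=0$.

\begin{lemma}\label{lem:occ}
Let $0<R<U$. Suppose that $\Phi\in C^\infty(\R)$ satisfies $\Phi(0)=0$, $\Phi'>0$ on $[0,R]$, $\Phi(U)<0$ and
\begin{equation}\label{eq:sub}
G\big(\sigma v(\sigma u),\Phi'(u)\big)>0\qquad\text{for }0\le u\le U,\quad\sigma=\pm1 .
\end{equation}
Then there are $C,c>0$ such that, for small $h$, every solution of \eqref{eq:model} with $Y(0)\ne0$ satisfies
\[
\limsup_{t\to\infty}\frac1t\int_0^t1_{\{|u(Y(s))|\le R\}}\,ds\le Ce^{-c/\eta}\qquad\text{almost surely}.
\]
\end{lemma}

\begin{proof}
Choose $\gamma>0$ so small that \eqref{eq:sub} holds on $J=[-\gamma,U]$ and $\Phi(-\gamma)<0$. Then $\Phi$ is negative at both ends of $J$. So there are $c>0$ and a compact interval $J'$, containing $J$ in its interior, with $\Phi\le-c$ on $J'\setminus J$. Let $\chi$ be smooth, equal to $1$ near $J$ and supported in the interior of $J'$. Define
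\[
\Psi(u)=\int_{-\infty}^u\chi(w)\,e^{\Phi(w)/\eta}\,dw,\qquad V=\Psi(u)+\Psi(-u).
\]
Since $V$ takes a single constant value for large $|u|$, it is a bounded smooth function of $y\ne0$, homogeneous of degree zero. Jumps turn $y$ through an angle $\cO(h)$. Thus, for small $h$, $\cL V=0$ outside a fixed bounded range of $u$, and within that range we may treat the two terms separately.

Let $u\in J$, and write $E=e^{\Phi(u)/\eta}$, $\xi=\Phi'(u)$ and $v=v(u)$. Then $\Psi'=E$ and $\Psi''=E\xi/\eta$. By \eqref{eq:rem} and \eqref{eq:v}, the drift and the Brownian term contribute
\[
E\Big(\one\cdot v+\frac\xi2\,v^TBB^Tv+o(1)\Big)
\]
to $\cL[\Psi(u)]$. Here and below $o(1)$ refers to $h\to0$ and is uniform, by homogeneity. A jump with mark $z$ changes $u$ by $\eta(v\cdot z+o(1))$. It therefore changes $\Psi(u)$ by
\[
\eta E\Big(\int_0^{v\cdot z}e^{\xi w}\,dw+o(1)\Big),
\]
and its compensating term is $-\eta E(v\cdot z+o(1))$. Integrating against $\eta^{-1}\nu$ and adding, we find
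\[
\cL[\Psi(u)]=e^{\Phi(u)/\eta}\big(G(v(u),\Phi'(u))+o(1)\big)\ge c_1e^{\Phi(u)/\eta},\qquad u\in J,
\]
for some $c_1>0$. On $J'\setminus J$ the same expansion, with $\chi$ retained, gives $|\cL[\Psi(u)]|\le Ce^{\Phi(u)/\eta}\le Ce^{-c/\eta}$. Outside $J'$ we have $\cL[\Psi(u)]=0$. The term $\Psi(-u)$ is handled in the same way, using \eqref{eq:sub} with $\sigma=-1$. As $\Phi\ge0$ on $[0,R]$, we conclude that
\[
\cL V\ge c_11_{\{|u|\le R\}}-2Ce^{-c/\eta}.
\]
For fixed $h$, $V$ is bounded and the predictable quadratic variation of the martingale part of $V(Y(t))$ grows at most linearly. Hence the time average of $\cL V$ tends to zero almost surely, and the claim follows.
\end{proof}

\subsection{An Obstruction Caused by Covariance Matching}

Let Assumption~\ref{as:noise} hold and let $\rho>1$. Each of the convex functions
\[
\xi\mapsto H(\xi,-\rho\xi),\qquad \xi\mapsto H(-\rho\xi,\xi),\qquad \xi\mapsto H_{\cd}(\xi,-\rho\xi)
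\]
vanishes at $0$, has slope $1-\rho<0$ there, and tends to infinity. So each has a unique positive zero, at which it changes sign. We denote these zeros by $\xi_1(\rho)$, $\xi_2(\rho)$ and $\xi_{\cd}(\rho)$. They will measure how hard it is to leave a coordinate axis when the transverse curvature is $\rho$ times the curvature along the axis. For instance, for \eqref{eq:mod} with $d=2$ we have $\xi_1(2)=4/9$, whereas $\xi_{\cd}(2)=\log\frac{1+\sqrt5}2\approx0.481$. The next lemma shows that no choice of jumps removes the difference.

\begin{lemma}\label{lem:rigid}
Under Assumption~\ref{as:noise}, the ratio $\xi_1/\xi_{\cd}$ is not constant on any interval $(1,\rho_0)$.
\end{lemma}

\begin{proof}
The Hessians of $H$ and $H_{\cd}$ at the origin are given by $\Pi$ and $I$. Both quadratic forms equal $2$ on $e_1-e_2$. So in both cases $G((1,-\rho),\xi)$ has partial derivatives $-1$ in $\rho$ and $1$ in $\xi$ at $(\rho,\xi)=(1,0)$. By the implicit function theorem, $\xi_1(\rho)$ and $\xi_{\cd}(\rho)$ are both asymptotic to $\rho-1$ as $\rho\downarrow1$. A constant ratio must therefore equal $1$.

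In that case $H$ vanishes on an arc of the curve $e^{v_1}+e^{v_2}=2$, that is,
\[
H\big(\log(1+w),\log(1-w)\big)=0\qquad\text{for small }w>0 .
\]
Since $\nu$ has bounded support, $H$ is entire. Continue the identity analytically along a loop in $\mathbb C\setminus\{-1,1\}$ that starts at $0$ and winds once counterclockwise around each of $-1$ and $1$. Both logarithms increase by $2\pi\mathrm i$. With $\bar v=e_1+e_2$ we obtain
\[
0=H(2\pi\mathrm i\,\bar v)=4\pi\mathrm i-2\pi^2\norm{B^T\bar v}^2+\int\big(e^{2\pi\mathrm i\,\bar v\cdot z}-1-2\pi\mathrm i\,\bar v\cdot z\big)\nu(dz).
\]
The real part shows that $B^T\bar v=0$ and that $\bar v\cdot z$ is an integer for $\nu$-almost every $z$. The imaginary part then gives $\int\bar v\cdot z\,\nu(dz)=2$. Since $k^2\ge k$ for integers $k$, condition \eqref{eq:cov} yields
\[
2-\frac4d=\bar v^T\Pi\bar v=\int(\bar v\cdot z)^2\,\nu(dz)\ge2,
\]
a contradiction.
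\end{proof}

\section{Convergence Rates of the Algorithm and its Modified Equations}\label{sec:main}

\subsection{An Objective with Two Competing Directions}

Fix a smooth $\zeta:\R\to[0,1]$ with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. For $a,a',b,b'\in[-L,L]$, $\ell\ge1$ and $\delta_1,\delta_2\in[0,1]$, put $s=\log|y_2/y_1|$ and
\begin{gather}
P_1=a+(b'-a)\zeta(s/\ell),\qquad P_2=b+(a'-b)\zeta(-s/\ell),\qquad f_0=\tfrac12\big(P_1y_1^2+P_2y_2^2\big),\nonumber\\
f=f_0-y_1y_2\big(\delta_1\zeta(-s/\ell)+\delta_2\zeta(s/\ell)\big).\label{eq:f}
\end{gather}
Near the axes $f$ is quadratic:
\begin{equation}\label{eq:axes}
f(y)=\begin{cases}\frac12(ay_1^2+a'y_2^2)-\delta_1y_1y_2,&|y_2|\le e^{-\ell}|y_1|,\\[2pt]
\frac12(b'y_1^2+by_2^2)-\delta_2y_1y_2,&|y_2|\ge e^{\ell}|y_1|.\end{cases}
\end{equation}
So $f$ is a profile, and $f(-y)=f(y)$. The construction is unchanged by the interchange
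\begin{equation}\label{eq:swap}
(y_1,a,a',\delta_1)\longleftrightarrow(y_2,b,b',\delta_2).
\end{equation}
We check in the Appendix that, uniformly in $y\ne0$ and in $a,a',b,b'$,
\begin{equation}\label{eq:est}
\begin{gathered}
\partial_if_0=\big(P_i+\cO(\ell^{-1})\big)y_i,\qquad \nabla\nabla f_0=\diag(P_1,P_2)+\cO(\ell^{-1}),\\
\nabla\nabla\big(\tfrac12\norm{\nabla f_0}^2\big)=\diag(P_1^2,P_2^2)+\cO(\ell^{-1}).
\end{gathered}
\end{equation}
For fixed $\ell$, replacing $f_0$ by $f$ changes the two Hessians by $\cO(\delta_1+\delta_2)$. Hence, given a compact subinterval of $(\mu,L)$, we can take $\ell$ large and then $\delta_1,\delta_2$ small so that \eqref{eq:strict} holds for all $a,a',b,b'$ in that subinterval.

When $0<a<a'$ and $0<b<b'$, there is an attracting direction near each axis, and the corresponding rates are close to $a$ and $b$. The numbers $\log(1/\delta_i)$ control the depths of these two traps. The following proposition says when the second trap wins. It does not use Assumption~\ref{as:noise}, so it applies to the algorithm as well.

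\begin{proposition}\label{prop:select}
Fix $(B,\nu)$, the function $f_0$, and $k_1,k_2>0$. Suppose that
\begin{enumerate}
\item[(i)] $\big(\partial_1f_0(1,m),-\partial_2f_0(1,m)/m\big)$ is feasible for every $m\ne0$;
\item[(ii)] for some $\tau_0\in\R$, the vector $\sigma(a\tau,1-a'\tau)$ is feasible whenever $\sigma=\pm1$ and $\sigma(\tau-\tau_0)\ge0$;
\item[(iii)] there are $p,q>0$ with $H(pa,-pa')>0>H(-qb',qb)$ and $pk_1<qk_2$.
\end{enumerate}
Let $\varepsilon>0$, and take $\delta_i=\delta^{k_i}$ in \eqref{eq:f} with $\delta>0$ sufficiently small. Then, for any corrections obeying \eqref{eq:rem} and all sufficiently small $h$, the component $Y$ of every solution of \eqref{eq:model} with $Y(0)\ne0$ has rate $b$ up to $\varepsilon$.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:occ} with $m_0=\tau_0\delta_1$ and $U=1/(R\delta_2)$. We choose first $R>e^\ell+1$, then a number $N$, and then $\delta$. There are four ranges of $|u|$.

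For $R\delta_1\le|u|\le1/R$ and small $\delta$, the first case of \eqref{eq:axes} applies. Here $m/u=1+\cO(1/R)$ and $\delta_1/|u|\le1/R$, so
\[
\frac{v(u)}u=\frac1u\big(m(a-\delta_1m),\ \delta_1-a'm\big)=(a,-a')+\cO(1/R).
\]
For $R\le|u|\le U$ the second case applies, and $\delta_2m=\cO(1/R)$, so
\[
\frac{v(u)}u=\frac1u\big(m(b'-\delta_2m),\ \delta_2-bm\big)=(b',-b)+\cO(1/R).
\]
The implied constants do not depend on $R$ or $\delta$. By (iii), $G((a,-a'),p)>0$ and $G((b',-b),-q)>0$. We may thus fix $R$ so that $G(v(u)/u,p)>0$ in the first range and $G(v(u)/u,-q)>0$ in the second. By \eqref{eq:axes} we may also arrange that, for small $\delta$,
\begin{equation}\label{eq:nearb}
\big|2f(y)/\norm y^2-b\big|\le\varepsilon/2\qquad\text{when }|u|>R.
\end{equation}

For $1/R\le|u|\le R$, the vector $v(u)/u$ converges uniformly, as $\delta\to0$, to the vector in (i) with $m=u$. For $|u|\le R\delta_1$, put $\tau=\tau_0+u/\delta_1$. Then
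\[
v(u)/\delta_1=\big(\tau(a-\delta_1^2\tau),\ 1-a'\tau\big),
\]
which converges to $(a\tau,1-a'\tau)$ uniformly for $|\tau-\tau_0|\le R$. The open sets $\{v:G(v,N)>0\}$ increase with $N$ and cover the feasible vectors. By (i), (ii) and compactness, there is $N>0$ such that, for all small $\delta$,
\[
G(v(u)/u,N)>0\quad(1/R\le|u|\le R),\qquad G(\sigma v(\sigma u)/\delta_1,N)>0\quad(0\le u\le R\delta_1,\ \sigma=\pm1).
\]

By \eqref{eq:scale} and the monotonicity of $G$, condition \eqref{eq:sub} now holds whenever $\Phi'\ge\varphi$ on $[0,U]$, where
\[
\varphi(u)=\begin{cases}N/\delta_1,&0\le u\le R\delta_1,\\ p/u,&R\delta_1<u<1/R,\\ N/u,&1/R\le u\le R,\\ -q/u,&R<u\le U.\end{cases}
\]
Choose a smooth $\Phi$ with $\Phi(0)=0$, $\Phi'\ge\varphi$ and $\int_0^U(\Phi'-\varphi)\le1$. Then $\Phi'>0$ on $[0,R]$, and
\[
\Phi(U)\le1+NR+p\log\frac1{R^2\delta_1}+2N\log R-q\log\frac1{R^2\delta_2}=C-(qk_2-pk_1)\log\frac1\delta ,
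\]
with $C$ independent of $\delta$. This is negative for small $\delta$. Fix such a $\delta$. By Lemma~\ref{lem:occ}, the long-run fraction of time spent in $|u|\le R$ tends to zero with $h$. Since $f(y)/\norm y^2$ is bounded, \eqref{eq:nearb} and Lemma~\ref{lem:radial} complete the proof.
\end{proof}

\subsection{Almost Sure Rates}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $a,b\in[\mu,L]$ and $\varepsilon>0$, and let $(B,\nu)$ satisfy Assumption~\ref{as:noise}. There is an objective $F$ of the form \eqref{eq:split}, satisfying Assumptions~\ref{as:1}--\ref{as:3} with $K=\mu^2$, with the following property. For any corrections obeying \eqref{eq:rem} there is $h_0>0$ such that, for all $0<h<h_0$ and every starting point outside $S$,
\begin{itemize}
\item stochastic coordinate descent \eqref{eq:scd} has rate $a$ up to $\varepsilon$, and
\item every solution of \eqref{eq:model} has rate $b$ up to $\varepsilon$.
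\end{itemize}
In particular, this applies to the modified equation \eqref{eq:mod}.
\end{theorem}

\begin{proof}
After moving $a$ and $b$ slightly and reducing $\varepsilon$, we may assume that $a,b\in(\mu,L-2\varepsilon)$. By Lemma~\ref{lem:rigid} there are $\rho_1,\rho_2\in(1,L/\max(a,b))$ with
\[
\xi_1(\rho_1)/\xi_{\cd}(\rho_1)\ne\xi_2(\rho_2)/\xi_{\cd}(\rho_2).
\]
Relabelling the first two coordinates if necessary, we may assume that the left side is the smaller. Then there is $\theta>0$ with
\begin{equation}\label{eq:theta}
\xi_1(\rho_1)<\theta\,\xi_2(\rho_2),\qquad \theta\,\xi_{\cd}(\rho_2)<\xi_{\cd}(\rho_1).
\end{equation}
Set $a'=\rho_1a$, $b'=\rho_2b$, $k_1=a$ and $k_2=\theta b$. Take a compact subinterval of $(\mu,L)$ containing $a,a',b,b'$. Fix $\ell$ so large that \eqref{eq:strict} holds for all parameters in this subinterval and all small $\delta_1,\delta_2$, and that $\partial_if_0/y_i>0$ for $y_i\ne0$.

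We apply Proposition~\ref{prop:select} twice. Recall that a vector with a positive entry is feasible both for the model and for the algorithm. This gives (i). It also gives (ii), with $\tau_0=-1$: one of $a\tau$ and $1-a'\tau$ is always positive, and $-a\tau>0$ for $\tau\le-1$. Both verifications remain valid after the interchange \eqref{eq:swap}.

For the model, take $p$ slightly above $\xi_1(\rho_1)/a$ and $q$ slightly below $\xi_2(\rho_2)/b$. The first inequality in \eqref{eq:theta} gives (iii). So $Y$ has rate $b$ up to $\varepsilon$.

For the algorithm, make the interchange \eqref{eq:swap}, which leaves $H_{\cd}$ unchanged. Take $p$ slightly above $\xi_{\cd}(\rho_2)/b$ and $q$ slightly below $\xi_{\cd}(\rho_1)/a$. Then $H_{\cd}(pb,-pb')>0>H_{\cd}(-qa',qa)$, and the second inequality in \eqref{eq:theta} gives $pk_2<qk_1$. So $Y$ has rate $a$ up to $\varepsilon$.

One sufficiently small $\delta$ serves for both applications and fixes $F$. Finally, by Lemma~\ref{lem:radial}, $Y'$ decays faster than $Y$ in both cases when $h$ is small.
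\end{proof}

\begin{remark}
By Remark~\ref{rem:range}, the square $[\mu,L]^2$ cannot be enlarged. Under Assumptions~\ref{as:1}--\ref{as:3}, the modified equation can thus overestimate or underestimate the almost sure rate by a factor arbitrarily close to the condition number $L/\mu$, and as $h\to0$ by no more.
\end{remark}

The lack of smoothness at the minimizer can be hidden below any target accuracy.

\begin{corollary}\label{cor:smooth}
Let $d=2$ and $\varepsilon<\mu/2$, and let $F$ and $h_0$ be as constructed in Theorem~\ref{thm:main} for \eqref{eq:mod}. For each $r>0$ there is $F_r\in C^\infty(\R^2)$ that satisfies Assumptions~\ref{as:1}--\ref{as:3} with $K=\mu^2$ and equals $F$ on $\norm x\ge r$. Fix $h<h_0$ and a nonzero starting point. Let $T_r$ and $\tilde T_r$ be the times at which \eqref{eq:scd} and \eqref{eq:mod}, applied to $F_r$, first enter the ball $\norm x\le r$, where iteration $n$ occurs at time $nh$. Then, with probability tending to one as $r\to0$,
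\[
\Big|\frac{\log(1/r)}{T_r}-a\Big|\le2\varepsilon,\qquad \Big|\frac{\log(1/r)}{\tilde T_r}-b\Big|\le2\varepsilon .
\]
\end{corollary}

\begin{proof}
The function $F_r$ is constructed in the Appendix. Until it enters the ball, each process has the same law for $F_r$ as for $F$. For $F$, the entrance time is almost surely finite and tends to infinity as $r\to0$. At that time the logarithm of the norm is $\log r+\cO(1)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Mean-Square Rates}

We next consider the quantity bounded in \eqref{eq:dhz}. For $d\ge3$ the modified equation can cross coordinate hyperplanes that the algorithm cannot. As a result, the rate in \eqref{eq:dhz} can be nearly exact for the equation while the algorithm is faster by nearly a factor $L/\mu$.

\begin{theorem}\label{thm:ms}
Let $d\ge3$ and $\varepsilon>0$. There are constants $C,h_0>0$ and an objective $F$ of the form \eqref{eq:split}, satisfying Assumptions~\ref{as:1}--\ref{as:3} with $K=\mu^2$, such that the following holds for $0<h<h_0$. If the first two coordinates of $x_0$ are nonnegative, the iterates \eqref{eq:scd} satisfy
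\[
\E\norm{x_n}^2\le e^{-(2L-\varepsilon)nh}\norm{x_0}^2,\qquad n\ge0 .
\]
From every starting point, the solution of \eqref{eq:mod} satisfies
\[
\E\norm{X(t)}^2\ge e^{-C/h}\,e^{-(2\mu+\varepsilon)t}\norm{Y(0)}^2,\qquad t\ge1 .
\]
\end{theorem}

\begin{proof}
Choose $\mu<b<a<L$ with $b<\mu+\varepsilon/4$ and $a>L-\varepsilon/4$. Let
\[
f=\tfrac12\big(Py_1^2+ay_2^2\big)-\delta y_1y_2,\qquad P=\begin{cases}a,&y_1\ge0,\\ b+(a-b)\zeta(s/\ell),&y_1<0.\end{cases}
\]
Since $P=a$ near the $y_2$-axis, $f$ is a profile. On each half-plane the first term is of the form $f_0$. By \eqref{eq:est}, we can fix $\ell$ large and $\delta\in(0,\varepsilon/16)$ small so that \eqref{eq:strict} holds.

On the quadrant $y_1,y_2\ge0$, an update of $y_1$ replaces it by $(1-\eta a)y_1+\eta\delta y_2$, and similarly for $y_2$. So the algorithm preserves the quadrant if $\eta L\le1$. There
\[
\E\big[\norm{x_{n+1}}^2\,\big|\,x_n\big]=\norm{x_n}^2-2h\langle x_n,\nabla F(x_n)\rangle+dh^2\norm{\nabla F(x_n)}^2\le\big(1-2h(a-\delta)+dh^2L^2\big)\norm{x_n}^2,
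\]
which gives the first bound for small $h$.

For the second bound, let $Y(0)\ne0$. Define $V(y)=y_1^2\psi(m)$, with $\psi(m)=(1-m^2)^3$, on the cone $|y_2|<-y_1$, and $V=0$ elsewhere. Then $V$ is $C^2$ off the origin and $0\le V\le\norm y^2$. On the cone $f=\frac12(by_1^2+ay_2^2)-\delta y_1y_2$, and It\^o's formula gives
\[
\frac{\cL V}{y_1^2}=\big(-2b+2\delta m+\cO(h)\big)\psi+\big((b-a)m+\delta(1-m^2)+\cO(h)\big)\psi'+hA(m)\psi'',
\]
where $A$ is bounded and nonnegative. We have $\psi'=-6m(1-m^2)^2$ and $\psi''\ge-6(1-m^2)^2$. Hence
\[
\frac{\cL V}{y_1^2}\ge(1-m^2)^2\Big(-(2b+4\delta)(1-m^2)+6(a-b)m^2-C_1h\Big)\ge-(2b+4\delta+C_1h)\psi
\]
once $C_1h\le6(a-b)$. Thus $\cL V\ge-(2\mu+\varepsilon)V$ for small $h$. The process $Y$ avoids the origin and has finite moments, and $\nabla V$ grows linearly. It follows that
\[
\E\norm{X(t)}^2\ge\E V(Y(t))\ge e^{-(2\mu+\varepsilon)(t-1)}\,\E V(Y(1)),\qquad t\ge1.
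\]

It remains to bound $\E V(Y(1))$ from below. Let $\vartheta(t)$ be the continuous polar angle of $Y(t)$, with $\vartheta(0)\in[0,2\pi)$. Its drift is bounded uniformly in $h\le1$. Its quadratic variation grows at the rate
\[
h\big(d\norm w^2-(w_1+w_2)^2\big)\ge h(d-2)\norm w^2,\qquad w=\frac{(y_2\,\partial_1f,\,-y_1\,\partial_2f)}{\norm y^2}.
\]
The vector $w$ does not vanish off the axes, because $\nabla f\ne0$. It does not vanish on the axes, because $\delta>0$. So this rate lies between two positive multiples of $h$.

By Girsanov's theorem there is a measure $\mathbb Q$ under which $\vartheta$ has the constant drift $\pi-\vartheta(0)$ on $[0,1]$. The Girsanov integrand is $\cO(h^{-1/2})$, so $\E[(d\mathbb Q/d\mathbb P)^2]\le e^{C_2/h}$. For small $h$, Chebyshev's inequality gives $\mathbb Q(|\vartheta(1)-\pi|\le\pi/6)\ge\frac12$. By the Cauchy--Schwarz inequality,
\[
\mathbb P\big(|\vartheta(1)-\pi|\le\pi/6\big)\ge\tfrac14e^{-C_2/h}.
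\]
Also, $\log\norm Y$ has bounded drift and quadratic variation $\cO(h)$ on $[0,1]$. By the exponential martingale inequality there is $c>0$, independent of $h$, such that $\mathbb P(\norm{Y(1)}\le c\norm{Y(0)})\le\frac18e^{-C_2/h}$. On the sector $|\vartheta-\pi|\le\pi/6$, the ratio $V(y)/\norm y^2$ is bounded below by a positive constant. Hence $\E V(Y(1))\ge e^{-C/h}\norm{Y(0)}^2$.
\end{proof}

\subsection{Stability Without Convexity}

Strong convexity forces both processes to converge for small $h$. Without it, stability of the modified equation does not imply stability of the algorithm.

\begin{theorem}\label{thm:saddle}
Let $d\ge2$ and $0<\varepsilon<L/8$, and let $(B,\nu)$ satisfy Assumption~\ref{as:noise}. There is an objective $F$ of the form \eqref{eq:split}, satisfying Assumption~\ref{as:1} and taking both signs near the origin, with the following property. For any corrections obeying \eqref{eq:rem}, all sufficiently small $h$ and every starting point outside $S$, every solution of \eqref{eq:model} has rate $L/2$ up to $\varepsilon$, and \eqref{eq:scd} has rate $-L/4$ up to $\varepsilon$. In particular $X(t)\to0$ and $\norm{x_n}\to\infty$ almost surely.
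\end{theorem}

\begin{proof}
Take $a=-L/4$, $b=L/2$ and $a'=b'=3L/4$ in \eqref{eq:f}. Then $|P_i|\le3L/4$, $P_2\ge L/2$ and $P_1+P_2\ge L/4$. By \eqref{eq:est}, Assumption~\ref{as:1} holds for large $\ell$ and small $\delta_1,\delta_2$. We again apply Proposition~\ref{prop:select} twice.

For the model, vectors with unequal entries are feasible. The vector in (i) is $(P_1,-P_2)+\cO(\ell^{-1})$, so (i) holds for large $\ell$. The entries of $(a\tau,1-a'\tau)$ agree only at $\tau=2/L$, where both equal $-\frac12$. So (ii) holds with $\tau_0=3/L$. Since $a\ne-a'$ and $b<b'$, the two sign conditions in (iii) hold for large $p$ and small $q$. Take $k_1=1$ and $k_2>p/q$. Then $Y$ has rate $b$ up to $\varepsilon$.

For the algorithm, make the interchange \eqref{eq:swap}. Since $\partial_2f_0/y_2$, $b$ and $b'$ are positive, (i) and (ii) hold as in the proof of Theorem~\ref{thm:main}. We have $H_{\cd}(p'b,-p'b')>0$ for large $p'$. We also have $H_{\cd}(-q'a',q'a)<0$ for every $q'>0$, because both arguments are negative. Taking $q'>p'k_2$ gives (iii), so $Y$ has rate $a$ up to $\varepsilon$. As before, $Y'$ does not affect either rate.
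\end{proof}

\section{Discussion}\label{sec:disc}

Under the assumptions of \cite{DHZ23}, the almost sure rates of the algorithm and of its modified equation lie in $[\mu,L]$ as $h\to0$, and nothing further relates them. Higher-order corrections do not change this. Within the family \eqref{eq:model}, the Poisson clock has the wrong noise covariance and always gives the right almost sure rate. Every nondegenerate model with the right covariance can give an arbitrary rate in $[\mu,L]$.

The examples have two limitations. First, they need an objective that does not look quadratic near its minimizer. In Corollary~\ref{cor:smooth} the smooth objective depends on the target accuracy, and we make no claim about the asymptotic rate for a fixed objective that is smooth at the minimizer. Second, the discrepancies come from rare events, and so are consistent with finite time error bounds. The mean-square discrepancy of Theorem~\ref{thm:ms} is present after a time of order $1/h$. We expect the almost sure discrepancy to need a time exponential in $1/h$, but have not proved this.

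It would be interesting to know whether the mean-square rates can differ when $d=2$, and whether a modified equation can be too optimistic in mean square as $h\to0$.

\appendix
\section{Calculations for the Objectives}

\paragraph{Proof of \eqref{eq:est}.}
By the symmetry \eqref{eq:swap} and continuity, it suffices to consider $0<|y_2|\le|y_1|$. There $s\le0$, $|m|\le1$ and $f_0=\frac12ay_1^2+\frac12P_2(s)y_2^2$. The first three derivatives of $P_2$ with respect to $s$ are $\cO(\ell^{-1})$. Differentiating,
\[
\partial_1f_0=\big(a-\tfrac12P_2'e^{2s}\big)y_1,\qquad \partial_2f_0=\big(P_2+\tfrac12P_2'\big)y_2,
\]
which is the first estimate. It follows that
\[
\tfrac12\norm{\nabla f_0}^2=\tfrac12a^2y_1^2+\tfrac12Q(s)y_2^2,\qquad Q=\big(P_2+\tfrac12P_2'\big)^2-aP_2'+\tfrac14(P_2')^2e^{2s}.
\]
For $s\le0$, the functions $Q-P_2^2$, $Q'$ and $Q''$ are $\cO(\ell^{-1})$. For any smooth function $Z$,
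\[
\nabla\nabla\big(\tfrac12Z(s)y_2^2\big)=\begin{pmatrix}\frac12(Z'+Z'')m^2&-(Z'+\frac12Z'')m\\[2pt]-(Z'+\frac12Z'')m&Z+\frac32Z'+\frac12Z''\end{pmatrix}.
\]
Taking $Z=P_2$ and $Z=Q$ gives the other two estimates.

\paragraph{Construction of $F_r$.}
Let $f$ and $a$ be as in the proof of Theorem~\ref{thm:main}. For $\beta\in[0,1]$ put $f^\beta=\beta f+(1-\beta)\frac a2\norm y^2$. Formula \eqref{eq:f} is linear in $(a,a',b,b',\delta_1,\delta_2)$. So $f^\beta$ is again of the form \eqref{eq:f}, with its four curvatures in the same compact subinterval of $(\mu,L)$ and with $\delta_i$ replaced by $\beta\delta_i$. Thus every $f^\beta$ satisfies \eqref{eq:strict}, with a uniform margin by compactness and homogeneity.

For $\gamma\in(0,1)$ define
\[
\tilde f(y)=f^{\beta(y)}(y),\qquad \beta(y)=\zeta\big(1+\gamma\log\norm y\big).
\]
This function is quadratic near the origin, hence $C^\infty$, and it equals $f$ for $\norm y\ge1$. For $j=1,2,3$, the $j$th derivatives of $\beta$ are $\cO(\gamma\norm y^{-j})$. So the $j$th derivatives of $\tilde f$ at $y$ differ by $\cO(\gamma\norm y^{2-j})$ from those of $f^\beta$ with $\beta$ frozen at $\beta(y)$. Both Hessians in \eqref{eq:strict} therefore change by $\cO(\gamma)$, and $\tilde f$ satisfies \eqref{eq:strict} for small $\gamma$. The function $F_r(x)=r^2\tilde f(x/r)$ has the required properties.

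\end{document}
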